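\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\sA}{\mathsf{A}}

\begin{document}
\title{On the Dependency Spectrum of Random Source Codes:\\ Limit Laws and the Cutoff Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirani and Pradhan showed that the dependency spectrum of a single-letter random code, apart from its single-letter component, escapes to unbounded lengths. We determine where it goes in Shannon's source code. Take a finite memoryless source, a test channel with mutual information $I>0$, and a single-letter codebook of length $n$ with pairwise independent codewords and rate tending to $I$. For every encoding rule whose output is asymptotically jointly typical with the source, the escaping variance concentrates on an explicit interval of lengths $[nt_-,nt_+]$. Here $t_-=1-e^{-R_0}$, where $R_0$ is the cutoff rate of the test channel. For independent codewords at a rate slightly above $I$, we find the limit law of the spectrum under maximum-likelihood (minimum-distortion) encoding and under three rejection rules. One of these laws fills the whole interval. When the output alphabet is binary, maximum-likelihood encoding asymptotically minimizes the mean effective length.
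\end{abstract}

\section{Introduction}
Shannon's proof of the rate-distortion theorem \cite{Shannon} draws a codebook from a single-letter distribution and maps each source block to a codeword that fits it. In a network, two terminals may wish to use such a code on nearly identical observations and obtain nearly identical outputs. This is delicate. Exact agreement requires a common component \cite{GK,Wits}, and the performance of Berger--Tung coding jumps when a common component is slightly perturbed \cite{WKA}.

Shirani and Pradhan explained the jump through the \emph{dependency spectrum} \cite{SPcorr,SP}, which records how the variance of an output letter is divided among the subsets of input letters. For a class of single-letter random coding schemes they proved the following \cite[Theorem 2]{SP}. For each fixed $m$, the subsets of size at most $m$ carry vanishing variance, except for the singleton aligned with the output letter. The remaining variance therefore moves to large subsets, where noise destroys it.

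That theorem does not say how large these subsets are. It also leaves open whether a better encoding rule, applied to the same codebook, could keep them small. Both points matter for schemes that deliberately quantize short blocks \cite{SPregion}, since the size of the subsets sets the noise level that a quantizer tolerates. So we ask: \emph{what is the dependency spectrum of Shannon's source code, and how far can the encoding rule move it?}

We give three results, for arbitrary finite alphabets and any test channel with mutual information $I>0$.
\begin{enumerate}
\item Suppose the codewords are pairwise independent and the rate tends to $I$. Every rule with asymptotically jointly typical output then leaves a gap in the spectrum, from length $2$ up to length $n(1-e^{-R_0}-o(1))$. The constant $R_0$ is the cutoff rate \cite{Gallager} of the test channel. There is also an explicit upper edge (Theorem~\ref{th:window}).
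\item For independent codewords at a rate slightly above $I$, the rescaled spectrum has an explicit limit law under maximum-likelihood encoding and under three rejection rules. The maximum-likelihood law starts exactly at the lower edge, and one rejection law is supported on the entire interval (Theorem~\ref{th:law}).
\item For binary outputs, no jointly typical rule has asymptotically smaller mean effective length than maximum likelihood. The limit laws also give the exact profile of the jump in correlation, which occurs at noise of order $1/n$ (Theorem~\ref{th:corr}).
\end{enumerate}

Several ingredients have precedents. For a uniform binary source and a symmetric test channel, the interval is the Krawtchouk interval of the first linear programming bound \cite{MRRW}. In that case Lemma~\ref{lem:cell}, which concerns one quantization cell, is a form of the eigenvalue bound and the uncertainty principle for Hamming balls \cite{FT,PS}. Lemma~\ref{lem:pair} expresses the ``equal or independent'' dichotomy of the random energy model \cite{Derrida}. The agreement probabilities of shared rejection sampling \cite{Broder,Hol} and of exponential races \cite{MJ,LA} are known, and we rederive them. Agreement of nearest codewords at a fixed noise level was studied in \cite{GMO,BM}. To our knowledge, the location of the spectrum of the output letters, its connection with the cutoff rate, and the limit laws are new.

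Section~\ref{sec:not} fixes notation, and Section~\ref{sec:spec} relates the spectrum to resampling. Section~\ref{sec:main} states the interval and the limit laws. Section~\ref{sec:ex} treats correlation and a binary example, and Section~\ref{sec:conc} concludes. The theorems are proved in the Appendix.

\section{Notation}\label{sec:not}
Logarithms are natural, and $i=\sqrt{-1}$. The source letter $X$ has a distribution $P$ of full support on a finite set $\mathcal X$. The test channel $W$ maps it to $U$ in a finite set $\mathcal U$. The joint law is $P_{XU}$, and the law $Q$ of $U$ has full support. We assume throughout that $I=I(X;U)>0$.

The source block is $\bX\sim P^n$. The joint type of sequences $x,u$ is $\tp(x,u)$, and distances between types are in $\ell^1$. The information density is $\imath(a;b)=\ln(W(b|a)/Q(b))\in[-\infty,\infty)$, extended additively to sequences. For a distribution $\tau$ on $\mathcal X\times\mathcal U$ with $\E_\tau\imath>-\infty$,
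\begin{equation}\label{eq:div}
D(\tau\|P\times Q)=D(\tau\|P_{XU})+\E_\tau\imath .
\end{equation}
The symbol $o_P(1)$ denotes a quantity that tends to zero in probability as $n\to\infty$.

Put $w_{ab}=P(a)\sqrt{W(b|a)}$ and
\begin{equation}\label{eq:edges}
t_-=1-\sum_b\Big(\sum_a w_{ab}\Big)^2,\qquad
t_+=1-\sum_b\Big(2\max_a w_{ab}-\sum_a w_{ab}\Big)_+^2 .
\end{equation}
The cutoff rate of $(P,W)$ is $R_0=-\ln\sum_b(\sum_a w_{ab})^2$, so $t_-=1-e^{-R_0}$. Since $I>0$, Jensen's inequality gives $t_->0$.

\section{Resampling and the Dependency Spectrum}\label{sec:spec}
Let $\E_j$ be the operator on $L^2(P^n)$ that averages over coordinate $j$. Every $f\in L^2(P^n)$ has the orthogonal decomposition
\[
f=\sum_{S\subset[n]}f_S,\qquad f_S=\prod_{j\in S}(1-\E_j)\prod_{j\notin S}\E_j\,f .
\]
The numbers $\|f_S\|^2$, $S\neq\emptyset$, form the dependency spectrum of $f$ \cite{SPcorr}.

A code consists of codewords $C_1,\dots,C_M\in\mathcal U^n$ and an encoding rule $J:\mathcal X^n\to[M]$. Its output is $e(x)=C_{J(x)}$, with letters $e_j(x)$. Fix any function $\varphi:\mathcal U\to\mathbb R$; for a binary block code take $\varphi(b)=b$. Write
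\[
\bar\varphi(a)=\E[\varphi(U)|X=a],\qquad \sigma^2=\E\,\Var(\varphi(U)|X).
\]

\begin{Definition}
Let $\mathbf P_{j,S}=\|(\varphi\circ e_j)_S\|^2$. The rescaled spectrum $\mu_n$, the cell spectrum $\nu_n$ and the mean effective length $L_n$ of the code are
\[
\mu_n=\frac1n\sum_j\sum_{S\neq\emptyset,\{j\}}\mathbf P_{j,S}\,\delta_{|S|/n},\qquad
\nu_n=\sum_m\sum_S\|(1_{\{J=m\}})_S\|^2\,\delta_{|S|/n},\qquad
L_n=\frac1n\sum_j\sum_S|S|\,\mathbf P_{j,S},
\]
where $\delta_t$ is the unit mass at $t$.
\end{Definition}

The measure $\nu_n$ is a probability measure on $[0,1]$. The operator $\sA=\frac1n\sum_j\E_j$ resamples one uniformly chosen coordinate, and it multiplies $f_S$ by $1-|S|/n$. If $\bX^{(k)}$ is obtained from $\bX$ by $k$ such steps, then for a fixed code
\begin{equation}\label{eq:mom}
\int(1-t)^k\,d\nu_n(t)=\Pr\big(J(\bX)=J(\bX^{(k)})\big).
\end{equation}
The $k$ chosen coordinates are distinct with probability $1-O(k^2/n)$. For fixed $k$ we may therefore take them to be distinct when computing limits.

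\section{The Spectrum of Single-letter Source Codes}\label{sec:main}
From now on the code is random and independent of the source, so $\mu_n$ and $\nu_n$ are random measures.

\begin{Definition}\label{def:book}
A sequence of random codebooks is \emph{single-letter at rate $I$} if $\frac1n\ln M\to I$ and, uniformly over $m\neq m'$ and $u,u'$,
\[
\Pr(C_m=u,\ C_{m'}=u')\le e^{o(n)}Q^n(u)Q^n(u').
\]
A sequence of rules \emph{realizes $W$} if $\tp(\bX,e(\bX))\to P_{XU}$ in probability. The rule may depend in any way on the codebook and on further randomness.
\end{Definition}

\begin{Remark}
The definition covers independent codewords drawn from $Q^n$, or uniformly from a typical set with vanishing tolerance. It also covers random coset codes when $Q$ is uniform on a finite field.
\end{Remark}

\begin{Remark}\label{rem:real}
Any rule with $\imath(\bX;e(\bX))/n\ge I-o_P(1)$ realizes $W$. Indeed, a union bound over codewords and types gives $\max_m D(\tp(\bX,C_m)\|P\times Q)\le I+o_P(1)$, and \eqref{eq:div} applies.

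In rate-distortion theory, $W(b|a)$ is proportional in $b$ to $Q(b)e^{-\beta d(a,b)}$, with $\beta>0$ and a finite distortion measure $d$. Maximizing $\imath(x;C_m)$ then means minimizing the distortion. Moreover, every rule whose expected distortion tends to $\E d(X,U)$ realizes $W$. For such a rule, $\imath(\bX;e(\bX))/n$ is bounded, is at most $I+o_P(1)$, and has mean tending to $I$.
\end{Remark}

The first theorem locates the spectrum for all such rules.

\begin{Theorem}\label{th:window}
Let the codebooks be single-letter at rate $I$, and let the rules realize $W$. Then the following limits hold in probability:
\begin{enumerate}
\item $\frac1n\sum_j\mathbf P_{j,\{j\}}\to\Var\,\bar\varphi(X)$.
\item $\int f\,d\mu_n-\sigma^2\int f\,d\nu_n\to0$ for every continuous $f$ on $[0,1]$.
\item For every $\eta>0$, the masses of $\mu_n$ and $\nu_n$ outside $[t_--\eta,\,t_++\eta]$ tend to $0$.
\end{enumerate}
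\end{Theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{Remark}
Suppose the law of the encoder is invariant under permutations of the coordinates, as assumed in \cite{SP}. By symmetry and Markov's inequality, part 3 then holds for each individual output letter. For the present codes, this replaces the fixed $m$ of \cite[Theorem 2]{SP} by $n(1-e^{-R_0}-\eta)$. The two classes of codes are different: \cite{SP} constrains the law of the encoding function, whereas we constrain the codebook and its rate.

Some assumption on the codebook is necessary. A concatenation of good codes of length $\sqrt n$ realizes $W$ at limiting rate $I$, yet has no spectrum above length $\sqrt n$.
\end{Remark}

We now turn to specific rules. Let the codewords be independent with law $Q^n$, and put
\begin{equation}\label{eq:MK}
M=\lceil e^{nI+2n^{2/3}}\rceil,\qquad K=e^{nI+n^{2/3}} .
\end{equation}

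\begin{Definition}\label{def:rules}
The \emph{maximum-likelihood (ML) rule} chooses the least $m$ that maximizes $\imath(x;C_m)$. A \emph{rejection rule} accepts $C_m$ for $x$ if $V\le e^{\imath(x;C_m)}/K$, where the coin $V$ is uniform on $[0,1]$. It chooses the least accepted index, or $1$ if there is none. The coins are part of the code. One independent coin is drawn for each $m$ (\emph{shared coins}), for each pair $(m,\tp(x,C_m))$ (\emph{type coins}), or for each pair $(m,x)$ (\emph{private coins}).
\end{Definition}

The limit laws are obtained by inserting phases into the formula for the cutoff rate. For $\omega:\mathcal X\times\mathcal U\to\mathbb R$, define
\begin{align*}
\beta_\omega(a,a')&=\sum_b\sqrt{W(b|a)W(b|a')}\;e^{i(\omega(a,b)-\omega(a',b))},\\
t(\omega_1,\dots,\omega_g)&=1-\sum_{a,a'}P(a)P(a')\prod_{l=1}^g\beta_{\omega_l}(a,a').
\end{align*}
The product is a Gram matrix of unit vectors, so $t(\omega_1,\dots,\omega_g)\in[0,1]$. Note that $t(0)=t_-$. For real $s$, let $\omega^s(a,b)=s\ln W(b|a)$, with value $0$ where $W(b|a)=0$.

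Take the following independent random variables:
\begin{itemize}
\item $G$, with $\Pr(G=g)=2^{-g}$ for $g\ge1$;
\item $s_1,s_2,\dots$, with the Cauchy density $2/(\pi(1+4s^2))$;
\item $\theta_1,\theta_2,\dots$, with density $1/\cosh(\pi\theta)$;
\item $\Omega_1,\Omega_2,\dots$, uniform on $[0,2\pi)^{\mathcal X\times\mathcal U}$.
\end{itemize}
Set $s_*=\theta_1+\dots+\theta_G-s_1-\dots-s_{G-1}$.

\begin{Theorem}\label{th:law}
For independent codewords and the parameters \eqref{eq:MK}, each rule of Definition~\ref{def:rules} realizes $W$. Weakly in probability, $\nu_n\to\mathrm{Law}(T)$ and $\mu_n\to\sigma^2\,\mathrm{Law}(T)$, where $T$ is, respectively,
\begin{align*}
T_{\rm ML}&=t(\omega^{s_1},\dots,\omega^{s_{G-1}},\omega^{s_*}),&
T_{\rm shared}&=t(\omega^{s_1},\dots,\omega^{s_G}),\\
T_{\rm type}&=t(\Omega_1,\dots,\Omega_G),&
T_{\rm private}&=1-\sum_aP(a)^2 .
\end{align*}
The supports of $T_{\rm ML}$ and $T_{\rm shared}$ have least point $t_-$. The support of $T_{\rm type}$ is exactly $[t_-,t_+]$.
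\end{Theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Thus the interval in Theorem~\ref{th:window} is the smallest possible for every source and test channel. The ML law needs no non-lattice assumption, so it includes minimum Hamming distance encoding, where ties are frequent.

\section{Correlation Preservation and a Binary Example}\label{sec:ex}
Let $\bY$ be obtained from $\bX$ by resampling each coordinate from $P$, independently with probability $c/n$, where $c\ge0$ is fixed. Define
\[
d_W=\frac12\sum_{a,a'}P(a)P(a')\sum_b|W(b|a)-W(b|a')|,\qquad
\Delta=1-\sum_{a,b}P(a)W(b|a)^2 .
\]
The number $\Delta$ is the probability that two independent uses of $W$ on the same letter disagree.

\begin{Theorem}\label{th:corr}
Let the codebooks be single-letter at rate $I$. Let $J$ and $\tilde J$ be two rules for the same codebook, both realizing $W$, with outputs $e$ and $\tilde e$. Probabilities below include the randomness of the code.
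\begin{enumerate}
\item $L_n/n\ge\sigma^2d_W-o_P(1)$. If $|\mathcal U|=2$, the ML code of Theorem~\ref{th:law} has $L_n/n\to\sigma^2d_W$ in probability.
\item We have
\begin{align*}
\frac1n\sum_j\Pr\big(e_j(\bX)\ne\tilde e_j(\bY)\big)&=\Delta\,\Pr\big(J(\bX)\neq\tilde J(\bY)\big)+o(1),\\
\limsup_{n\to\infty}\Pr\big(J(\bX)=\tilde J(\bY)\big)&\le A(c):=\E\,e^{-c\,t(\omega^{s_1})}\le e^{-c(1-e^{-R_0})}.
\end{align*}
\item If $J=\tilde J$ is one of the rules of Theorem~\ref{th:law}, then $\Pr(J(\bX)=J(\bY))\to\E e^{-cT}$. For the ML rule this limit is at least $A(c)/2$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

For these four rules, the jump in output disagreement from $0$ to $\Delta$ thus becomes the continuous curve $\Delta(1-\E e^{-cT})$ on the scale $1/n$.

\begin{Example}
Let the source be uniform on $\{0,1\}$, and let $W$ be binary symmetric with crossover probability $D\in(0,\frac12)$. The ML rule is minimum-distance encoding. Put $\kappa=2\sqrt{D(1-D)}$ and $\lambda=\ln\frac{1-D}{D}$. Then
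\[
t_\pm=\tfrac12\pm\sqrt{D(1-D)},\qquad \beta_{\omega^s}(0,1)=\kappa\cos(\lambda s).
\]
For every rule with distortion tending to $D$, a fraction $(1-2D)^2$ of the output variance is single-letter in the limit. The rest lies at lengths between $nt_-$ and $nt_+$, up to $o(n)$. For $D=0.11$, a rate of about half a bit, this interval is approximately $[0.187n,\,0.813n]$. The laws are
\[
1-2T_{\rm ML}=\kappa^G\cos(\lambda s_*)\prod_{l<G}\cos(\lambda s_l),\qquad
1-2T_{\rm shared}=\prod_{l\le G}\zeta_l,\qquad T_{\rm private}=\tfrac12 .
\]
Here $\zeta_l=\kappa\cos(\lambda s_l)$. Wrapping the Cauchy law around the circle shows that $\zeta_l$ has density
\[
\frac{1-2D}{\pi(1-\zeta)\sqrt{\kappa^2-\zeta^2}},\qquad|\zeta|<\kappa .
\]
The means of $T_{\rm ML}$, $T_{\rm shared}$ and $T_{\rm private}$ are $\frac{1-2D}{2}$, $\frac{1-2D}{2(1-D)}$ and $\frac12$. Under minimum-distance encoding, flipping one source bit changes $2D(1-D)(1-2D)n+o(n)$ output bits on average. No rule for this codebook with distortion tending to $D$ changes asymptotically fewer.
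\end{Example}

\section{Conclusion}\label{sec:conc}
For a single-letter codebook at rate $I$ and any rule that realizes the test channel, the multi-letter part of the spectrum lies at lengths proportional to $n$. The sharp lower edge is set by the cutoff rate. The distribution inside the interval depends on the rule, and we computed it for four rules.

Two extremal questions remain open. The least mean effective length is determined here only for binary outputs. The largest agreement probability at a given $c$ is determined only within a factor of two.

\appendix
\subsection{Proof of Theorem~\ref{th:window}}
The first lemma says that two distinct codewords that fit the source are conditionally independent given the source, in the empirical sense. Let $\tau_*(a,b,b')=P(a)W(b|a)W(b'|a)$.

\begin{Lemma}\label{lem:pair}
Let the codebooks be single-letter at rate $I$. For every $\eta>0$ there is $\delta>0$ for which the following holds with probability tending to one. Whenever $m\neq m'$ and both $\tp(\bX,C_m)$ and $\tp(\bX,C_{m'})$ are within $\delta$ of $P_{XU}$, the type $\tp(\bX,C_m,C_{m'})$ is within $\eta$ of $\tau_*$.
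\end{Lemma}
\begin{IEEEproof}
If both source--output marginals of $\tau$ equal $P_{XU}$, then
\[
D(\tau\|P\times Q\times Q)=2I+D(\tau\|\tau_*).
\]
The left side is continuous in $\tau$. By compactness, there are $\delta,\gamma>0$ such that it is at least $2I+\gamma$ for every type that violates the assertion. For a given pair $m\ne m'$, such a type has probability at most $e^{-n(2I+\gamma)+o(n)}$. There are $e^{2nI+o(n)}$ pairs and polynomially many types.
\end{IEEEproof}

The second lemma is deterministic.

\begin{Lemma}\label{lem:cell}
There is a function $\eta(\delta)$, depending only on $(P,W)$ and tending to $0$ with $\delta$, with the following property. Let $u\in\mathcal U^n$, and let $\psi:\mathcal X^n\to\mathbb R$ vanish unless $\tp(x,u)$ is within $\delta$ of $P_{XU}$. Then
\[
(1-t_+-\eta(\delta))\|\psi\|^2\le\langle\psi,\sA\psi\rangle\le(1-t_-+\eta(\delta))\|\psi\|^2 .
\]
\end{Lemma}
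\begin{IEEEproof}
Assume $\|\psi\|=1$. Let $\psi^{j\to a}\in L^2(P^{n-1})$ be $\psi$ with coordinate $j$ fixed to $a$. In the direct sum of these spaces over $\{j:u_j=b\}$, define
\[
v_{ab}=\sqrt{P(a)/n}\;\big(\psi^{j\to a}\big)_{j:u_j=b}.
\]
Then $\tau(a,b):=\|v_{ab}\|^2=\E[\psi(\bX)^2\,\tp(\bX,u)(a,b)]$. So $\tau$ is an average of types within $\delta$ of $P_{XU}$, and is itself within $\delta$ of $P_{XU}$. Also,
\[
\langle\psi,\sA\psi\rangle=\frac1n\sum_j\|\E_j\psi\|^2=\sum_b\Big\|\sum_a\sqrt{P(a)}\,v_{ab}\Big\|^2 .
\]
The vectors in the inner sum have lengths $\ell_{ab}=\sqrt{P(a)\tau(a,b)}$. By the triangle inequality, the length of their sum lies between $(2\max_a\ell_{ab}-\sum_a\ell_{ab})_+$ and $\sum_a\ell_{ab}$. Finally, $\ell_{ab}\to w_{ab}$ uniformly as $\delta\to0$.
\end{IEEEproof}

\emph{Step 1: the support of $\nu_n$.}
Call $x$ good if $\tp(x,e(x))$ is within $\delta_n$ of $P_{XU}$. Choose $\delta_n\to0$ so that $\rho_n:=\Pr(\bX\text{ is not good}\mid\text{code})=o_P(1)$. Let $\psi_m$ be the indicator of the good $x$ with $J(x)=m$. By \eqref{eq:mom}, for every $l$,
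\begin{equation}\label{eq:trim}
\Big|\sum_m\langle\psi_m,\sA^l\psi_m\rangle-\int(1-t)^l\,d\nu_n\Big|\le2\rho_n .
\end{equation}

Let $f$ be a real polynomial of degree $k$. The function $f(1-\sA)\psi_m$ is supported within Hamming distance $k$ of the support of $\psi_m$. Lemma~\ref{lem:cell} therefore applies to it, with $u=C_m$ and $\delta=\delta_n+2k/n$. Sum the resulting inequalities over $m$, and use \eqref{eq:trim} and $\sum_m\|f(1-\sA)\psi_m\|^2\le\max_{[0,1]}f^2$. This gives
\[
\int f(t)^2(t-t_-)\,d\nu_n\ge-o_P(1),\qquad\int f(t)^2(t_+-t)\,d\nu_n\ge-o_P(1).
\]
By uniform approximation, the same holds for continuous $f$. The choices $f=(t_--t)_+$ and $f=(t-t_+)_+$ prove part 3 for $\nu_n$.

\emph{Step 2: from cells to output letters.}
Put $r_j(x)=\varphi(e_j(x))-\bar\varphi(x_j)$ and
\[
\tilde\mu_n=\frac1n\sum_j\sum_S\|(r_j)_S\|^2\,\delta_{|S|/n}.
\]
Then $\int(1-t)^k\,d\tilde\mu_n$ is the expectation, given the code, of the bounded variable
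\[
\Xi=\frac1n\sum_jr_j(\bX)\,r_j(\bX^{(k)}).
\]
The blocks $\bX$ and $\bX^{(k)}$ both have law $P^n$ and differ in at most $k$ places. Hence $\tp(\bX,e(\bX))$ and $\tp(\bX,e(\bX^{(k)}))$ both tend to $P_{XU}$ in probability.

On the event $J(\bX)=J(\bX^{(k)})$, it follows that $\Xi=\sigma^2+o_P(1)$. On its complement, Lemma~\ref{lem:pair} gives
\[
\Xi=\sum_{a,b,b'}\tau_*(a,b,b')\big(\varphi(b)-\bar\varphi(a)\big)\big(\varphi(b')-\bar\varphi(a)\big)+o_P(1)=o_P(1).
\]
By \eqref{eq:mom}, every moment of $\tilde\mu_n-\sigma^2\nu_n$ is $o_P(1)$. The total masses are bounded, so the integral of every continuous function against this difference is also $o_P(1)$.

Since $t_->0$, Step 1 now gives $\tilde\mu_n([0,1/n])=o_P(1)$. The components of $r_j$ and $\varphi\circ e_j$ agree except at $\emptyset$ and $\{j\}$. This proves parts 2 and 3. Part 1 follows because
\[
(\varphi\circ e_j)_{\{j\}}=\bar\varphi(x_j)-\E\bar\varphi(X)+(r_j)_{\{j\}}
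\]
and $\frac1n\sum_j\|(r_j)_{\{j\}}\|^2=o_P(1)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:law}}
\emph{Step 1: concentration.}
Give the codewords independent uniform priorities, and replace ``least index'' by ``highest priority'' in every rule, including the default choice. This only relabels the codewords. The rule is then a function of $M$ independent marks, each consisting of a codeword, its priority and its coins. Deleting mark $m$ does not change $J(x)$ unless $J(x)=m$.

Let $\Phi$ be the moment \eqref{eq:mom}, let $\Phi_m$ be its value after deleting mark $m$, and let $\pi_m=\Pr(J(\bX)=m\mid\text{code})$. Then $|\Phi-\Phi_m|\le2\pi_m$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that $\Var\,\Phi\le\sum_m\E(\Phi-\Phi_m)^2$ whenever $\Phi_m$ does not depend on the $m$th independent variable. Hence
\[
\Var\,\Phi\le4\,\E\max_m\pi_m .
\]
Suppose the rule realizes $W$. With $\delta_n$ and $\rho_n$ as in Appendix A,
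\[
\max_m\pi_m\le\rho_n+\max_u\Pr\big(\|\tp(\bX,u)-P_{XU}\|_1\le\delta_n\big)=o_P(1).
\]
Indeed, $\tp(\bX,u)$ concentrates at $P\times\tp(u)$ uniformly in $u$, and $P_{XU}$ is not a product distribution.

It therefore suffices to prove that each rule realizes $W$ and that $\E\Phi\to\E(1-T)^k$ for every $k$. The method of moments then gives the limit of $\nu_n$, and Theorem~\ref{th:window} gives that of $\mu_n$.

\emph{Step 2: reduction to $k$ letters.}
By symmetry, take the resampled coordinates to be the first $k$. Write the two blocks as $x=(\ba,y)$ and $x'=(\ba',y)$, with $\ba,\ba'\in\mathcal X^k$ fixed. By Chebyshev's inequality, we may restrict to deterministic sequences $y=y_n$ such that
\begin{equation}\label{eq:reg}
\tp(y)\to P,\qquad W^{n-k}\big(\{u:|\imath(y;u)-nI|\le\tfrac12n^{2/3}\}\,\big|\,y\big)\to1 .
\end{equation}
Let $\Lambda=\imath(y;C')$, where $C'\sim Q^{n-k}$. A change of measure gives
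\begin{equation}\label{eq:tilt}
\E e^\Lambda=1,\qquad\E\big[e^\Lambda;\ |\Lambda-nI|\le\tfrac12n^{2/3}\big]\to1 .
\end{equation}

For $\bb\in\mathcal U^k$, put $p_\bb=W^k(\bb|\ba)$ and $q_\bb=W^k(\bb|\ba')$. Put $B_\omega=\prod_{j\le k}\beta_\omega(a_j,a'_j)$. For the first three rules we shall show that
\begin{equation}\label{eq:goal}
\Pr\big(J(x)=J(x')\big)\to\E\prod_{l=1}^GB_{\omega_l},
\end{equation}
where $\omega_1,\dots,\omega_G$ are the phases listed in the theorem. Averaging over $(\ba,\ba')\sim P^k\times P^k$ turns the right side into $\E(1-T)^k$. For private coins the limit will be $1_{\{\ba=\ba'\}}$, whose average is $(\sum_aP(a)^2)^k$.

We use the standard transforms $\E e^{is_1v}=e^{-|v|/2}$ and $\E e^{i\theta_1v}=1/\cosh(v/2)$. For $p,q,r>0$, they give
\begin{equation}\label{eq:four}
\min(p,q)=\sqrt{pq}\;\E(p/q)^{is_1},\qquad\frac{\sqrt r}{1+r}=\frac12\,\E r^{-i\theta_1}.
\end{equation}
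Also $B_{\omega^s}=\sum_\bb\sqrt{p_\bb q_\bb}\,(p_\bb/q_\bb)^{is}$, where the sum is over $p_\bb q_\bb>0$.

\emph{Step 3: the rejection rules.}
Let $\alpha$, $\alpha'$ and $\alpha_\cap$ be the probabilities that a given codeword is accepted for $x$, for $x'$, and for both. By \eqref{eq:tilt}, codewords with $|\Lambda-nI|>\frac12n^{2/3}$ contribute $o(1/K)$ to each of them.

For any other codeword, with prefix $\bb$, the two acceptance thresholds are
\[
\frac{e^\Lambda p_\bb}{KQ^k(\bb)}\qquad\text{and}\qquad\frac{e^\Lambda q_\bb}{KQ^k(\bb)} .
\]
Both are uniformly $o(1)$. The probability of joint acceptance is their minimum if the same coin is used, and their product otherwise. Hence
\[
K\alpha\to1,\qquad K\alpha'\to1,\qquad K\alpha_\cap\to\gamma:=\sum_\bb\min(p_\bb,q_\bb)\,1_{\{\text{same coin}\}} .
\]

Since $M/K\to\infty$, each block accepts some codeword with probability tending to one. The codeword chosen for $x$ then has law $\min(W^n(\cdot|x),KQ^n(\cdot))/(K\alpha)$. This is within $o(1)$ of $W^n(\cdot|x)$ in total variation, so the rule realizes $W$.

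The two choices agree when the first codeword accepted for either block is accepted for both. Thus
\[
\Pr\big(J(x)=J(x')\big)\to\frac{\gamma}{2-\gamma}=\E\gamma^G .
\]
It remains to evaluate $\gamma$.
\begin{itemize}
\item For shared coins, \eqref{eq:four} gives $\gamma=\E B_{\omega^{s_1}}$.
\item For type coins, the coin is the same exactly when $\tp(\ba,\bb)=\tp(\ba',\bb)$, in which case $p_\bb=q_\bb$. Averaging over uniform phases retains exactly these terms, so $\gamma=\E B_{\Omega_1}$.
\item For private coins, $\gamma=1_{\{\ba=\ba'\}}$.
\end{itemize}
This proves the three limits.

\emph{Step 4: the upper tail of the ML score.}
Let $\Gamma$ be the subgroup of $\mathbb R$ generated by the differences $\imath(a;b)-\imath(a;b')$ in which both terms are finite. For a fixed source block, any two finite scores differ by an element of $\Gamma$.

We give each codeword an offset $\xi$, which is a nondecreasing function of its priority:
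\begin{itemize}
\item if $\Gamma$ is dense, $\xi=0$;
\item if $\Gamma=\lambda\mathbb Z$ with $\lambda>0$, $\xi$ has density proportional to $e^{-\xi}$ on $(0,\lambda)$;
\item if $\Gamma=\{0\}$, $\xi$ is a standard exponential variable.
\end{itemize}
Adding the offsets to finite scores only breaks ties, and it breaks them by priority. So it does not change the rule.

Let $\tilde F(h)=\Pr(\Lambda+\xi\ge h)$. We claim that there are numbers $h_n=nI+o(n)$ with
\begin{equation}\label{eq:gumbel}
M\tilde F(h_n+v)\to e^{-v}\qquad\text{for every }v\in\mathbb R .
\end{equation}

Suppose first that $\Gamma=\{0\}$. Then $\Lambda$ has a single finite value $\Lambda_0$. By \eqref{eq:tilt}, this value has probability $e^{-\Lambda_0}$, and $\Lambda_0\le nI+\frac12n^{2/3}$ for large $n$. So $\tilde F(h)=e^{-h}$ for $h\ge\Lambda_0$, and $h_n=\ln M$ works.

Now suppose $\Gamma\neq\{0\}$, and let $F(h)=\Pr(\Lambda\ge h)$. Fix $a\in\mathcal X$ and any sequence $h=nI+o(n)$. Let $U_0\sim Q$ be independent of $C'$, and consider the event
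\[
\mathcal E=\{\imath(a;U_0)+\Lambda\ge h\}.
\]
Since $\Gamma\ne\{0\}$, there are distributions $\tau$ arbitrarily close to $P_{XU}$ with first marginal $P$ and $\E_\tau\imath>I$. The method of types therefore gives $\Pr(\mathcal E)\ge e^{-nI-o(n)}$. By \eqref{eq:div} and Pinsker's inequality, the types in $\mathcal E$ at distance at least $\eta$ from $P_{XU}$ have total probability at most $e^{-n(I+\eta^2/2)+o(n)}$. So, given $\mathcal E$, the joint type of $(a,y)$ and $(U_0,C')$ tends to $P_{XU}$.

The positions that hold the source letter $a$ are exchangeable given $\mathcal E$. Hence
\[
\frac{Q(b)\,F(h-\imath(a;b))}{\Pr(\mathcal E)}=\Pr(U_0=b\mid\mathcal E)\to W(b|a)\qquad\text{whenever }W(b|a)>0 .
\]
Taking the ratio for two letters $b,b'$ shows that
\begin{equation}\label{eq:ratio}
F(h+v)/F(h)\to e^{-v}\qquad\text{for every sequence }h=nI+o(n),
\end{equation}
when $v$ is a generator of $\Gamma$. The numbers $v$ with this property form a group, so \eqref{eq:ratio} holds on $\Gamma$.

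If $\Gamma$ is dense, monotonicity extends \eqref{eq:ratio} to all $v$, and $\tilde F=F$. If $\Gamma=\lambda\mathbb Z$, write $h=\ell+z$, where $0\le z<\lambda$ and $\ell$ is in the coset containing the finite values of $\Lambda$. Then
\[
\tilde F(h)=F(\ell+\lambda)+\big(F(\ell)-F(\ell+\lambda)\big)\frac{e^{-z}-e^{-\lambda}}{1-e^{-\lambda}}=\big(e^{-z}+o(1)\big)F(\ell).
\]
In both cases, therefore, $\tilde F$ satisfies \eqref{eq:ratio} for all real $v$.

Put $h_n=\sup\{h:M\tilde F(h)\ge1\}$. By \eqref{eq:tilt}, $\tilde F(h)=O(e^{-h})$ and $\tilde F(nI-n^{2/3})\ge(1-o(1))/K$. Thus $h_n=nI+o(n)$. For every $v>0$ we have $M\tilde F(h_n-v)\ge1>M\tilde F(h_n+v)$. Together with the ratio limit, this proves \eqref{eq:gumbel}.

Taking $k=0$, the winning score is $nI+o_P(n)$. The ML rule therefore realizes $W$, by Remark~\ref{rem:real}.

\emph{Step 5: the ML rule as an exponential race.}
Group the codewords by their prefix $\bb\in\mathcal U^k$. Let $H_\bb$ be the largest value of $\Lambda+\xi$ in group $\bb$, and call the highest-priority codeword attaining it the leader. The leaders do not depend on $\ba$ or $\ba'$.

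Put $Z_\bb=Q^k(\bb)e^{h_n-H_\bb}$. By \eqref{eq:gumbel}, for positive numbers $z_\bb$,
\[
\Pr(Z_\bb>z_\bb\text{ for all }\bb)=\Big(1-\sum_\bb Q^k(\bb)\,\tilde F\Big(h_n-\ln\frac{z_\bb}{Q^k(\bb)}\Big)\Big)^M\to e^{-\sum_\bb z_\bb}.
\]
So the $Z_\bb$ converge jointly to independent standard exponential variables.

For the block $x$, the leader of group $\bb$ has score $h_n-\ln(Z_\bb/p_\bb)$, including its offset. Thus $x$ selects the group minimizing $Z_\bb/p_\bb$, and $x'$ selects the group minimizing $Z_\bb/q_\bb$. In the limit, both minimizers are almost surely unique. A group $\bb$ with $p_\bb q_\bb>0$ wins both races when
\[
Z_{\bb'}>Z_\bb\max(p_{\bb'}/p_\bb,\ q_{\bb'}/q_\bb)\qquad\text{for all }\bb'\neq\bb .
\]
Put $r_\bb=q_\bb/p_\bb$ and $\chi(r)=\sum_{\bb'}\min(rp_{\bb'},q_{\bb'})$. Integrating over $Z_\bb$ gives
\begin{equation}\label{eq:race}
\Pr\big(J(x)=J(x')\big)\to\sum_{\bb}\frac1{\sum_{\bb'}\max(p_{\bb'}/p_\bb,\,q_{\bb'}/q_\bb)}=\sum_\bb\frac{q_\bb}{1+r_\bb-\chi(r_\bb)},
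\end{equation}
where the outer sums are over $p_\bb q_\bb>0$.

Since $\chi(r)\le\min(1,r)$, each term can be expanded as a geometric series. By \eqref{eq:four}, $\chi(r)=\sqrt r\,\E[r^{is_1}B_{\omega^{s_1}}]$. The limit in \eqref{eq:race} therefore equals
\begin{align*}
\sum_{g\ge1}\sum_\bb\frac{q_\bb\,\chi(r_\bb)^{g-1}}{(1+r_\bb)^g}
&=\sum_{g\ge1}\sum_\bb\sqrt{p_\bb q_\bb}\,\Big(\frac{\sqrt{r_\bb}}{1+r_\bb}\Big)^g\,\E\prod_{l<g}r_\bb^{is_l}B_{\omega^{s_l}}\\
&=\sum_{g\ge1}2^{-g}\,\E\Big[\prod_{l<g}B_{\omega^{s_l}}\sum_\bb\sqrt{p_\bb q_\bb}\,\Big(\frac{p_\bb}{q_\bb}\Big)^{i(\theta_1+\dots+\theta_g-s_1-\dots-s_{g-1})}\Big]\\
&=\E\Big[B_{\omega^{s_*}}\prod_{l<G}B_{\omega^{s_l}}\Big].
\end{align*}
This is \eqref{eq:goal} for the ML rule.

\emph{Step 6: supports.}
By Theorem~\ref{th:window}, all four laws are supported in $[t_-,t_+]$. The event $G=1$ has probability $\frac12$, and
\[
t(\omega)=1-\sum_b\Big|\sum_aw_{ab}\,e^{i\omega(a,b)}\Big|^2
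\]
is continuous, with $t(0)=t_-$. Both $s_1$ and $\theta_1$ have $0$ in their support. So $t_-$ belongs to the supports of $T_{\rm shared}$ and $T_{\rm ML}$.

For each $b$, the least possible modulus of $\sum_aw_{ab}e^{i\omega(a,b)}$ is $(2\max_aw_{ab}-\sum_aw_{ab})_+$. This is because segments form a closed planar polygon whenever none is longer than the sum of the others. The phases for different $b$ are unconstrained, and the torus is connected. Hence the range of $t(\cdot)$ is $[t_-,t_+]$. Since $\Omega_1$ has full support, the claim about $T_{\rm type}$ follows. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:corr}}
Fix the code. Obtain $\bX'$ from $\bX$ by resampling a uniformly chosen tuple $S$ of $k$ distinct coordinates. The new letters $\bX'_S$ are independent of $(\bX,S)$. Hence the law of $(\bX_S,\bX'_S,e(\bX)_S)$ is close to
\[
P^k(\ba)P^k(\ba')W^k(\bb|\ba).
\]
The total variation error is at most $O(k^2/n)+k\,\E[\|\tp(\bX,e(\bX))-P_{XU}\|_1\mid\text{code}]$, which is $o_P(1)$. Exchanging $\bX$ and $\bX'$ shows that the law of $(\bX_S,\bX'_S,\tilde e(\bX')_S)$ is likewise close to $P^k(\ba)P^k(\ba')W^k(\bb|\ba')$.

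If $J(\bX)=\tilde J(\bX')$, the two triples coincide. By \eqref{eq:four},
\begin{equation}\label{eq:tv}
\Pr\big(J(\bX)=\tilde J(\bX')\mid\text{code}\big)\le\sum_{\ba,\ba',\bb}P^k(\ba)P^k(\ba')\min(p_\bb,q_\bb)+o_P(1)=\E\big(1-t(\omega^{s_1})\big)^k+o_P(1).
\end{equation}

\emph{Part 1.}
For $k=1$, the right side of \eqref{eq:tv} is $1-d_W+o_P(1)$. Taking $\tilde J=J$ and using \eqref{eq:mom} gives $\int t\,d\nu_n\ge d_W-o_P(1)$. By Theorem~\ref{th:window}, $L_n/n=\sigma^2\int t\,d\nu_n+o_P(1)$. This proves the lower bound.

Now let $|\mathcal U|=2$ and $k=1$. Order the two letters so that $q_0\le p_0$ and $q_1\ge p_1$. If $p_0q_0>0$, then $\chi(r_0)=r_0$. If $p_1q_1>0$, then $\chi(r_1)=1$. So the limit \eqref{eq:race} equals $q_0+p_1=\sum_b\min(p_b,q_b)$. Averaging over the two source letters gives $\E T_{\rm ML}=d_W$.

\emph{Part 2.}
The number $N$ of resampled coordinates converges to a Poisson variable with mean $c$. In particular, the joint types of both chosen codewords with $\bX$ tend to $P_{XU}$. If the indices agree, so do the outputs. If they differ, Lemma~\ref{lem:pair} shows that the fraction of differing letters is $\Delta+o_P(1)$. This proves the first relation.

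For the second, condition on $N=k$ and average \eqref{eq:tv}. A Poisson variable with mean $c$ has generating function $e^{-c(1-z)}$, which gives the bound $A(c)$. The last inequality follows from $t(\omega)\ge t_-$.

\emph{Part 3.}
By Appendix B, the agreement probability given $N=k$ tends to $\E(1-T)^k$. Averaging over $N$ gives $\E e^{-cT}$. Each term of \eqref{eq:race} is at least
\[
\frac{q_\bb}{1+r_\bb}=\frac{p_\bb q_\bb}{p_\bb+q_\bb}\ge\frac12\min(p_\bb,q_\bb).
\]
Hence $\E e^{-cT_{\rm ML}}\ge A(c)/2$. \hfill$\blacksquare$

\end{document}
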